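# Fairness for independent discrete agents in nearly linear time

Claude

*Autonomous unpublished manuscript*

***Abstract*—In every time slot, a central unit gives one resource to one of several agents with independent random utilities. A Θ-fair scheduler maximizes the total expected utility while guaranteeing a prescribed floor to each agent. For discrete utilities this is a linear program whose size grows as the product of the agents' numbers of utility values. We solve it in time nearly linear in their sum $N$. Given the marginal laws, with positive values in $[1/U,U]$, we either certify that the floors cannot be met or construct a scheduler that is feasible and optimal up to $\epsilon$. This takes an expected $N\log^{O(1)}(NU/\epsilon)$ real arithmetic operations. The scheduler is distributed: each agent sets a random timer from its own utility, and the earliest timer wins. The algorithm reduces the problem to polylogarithmically many ordinary minimum cost flows. Conversely, the optimal value of a minimum cost circulation can be found by solving logarithmically many such scheduling problems.**

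***Index Terms*—Fairness, Opportunistic scheduling, Reduced forms, Majorization, Minimum cost flow**

## I. Introduction

A base station that always serves its best user starves the users whose channels are usually poor. One remedy is to promise each user a minimum long run utility, and to be as efficient as these promises allow. Kavitha, Hemachandra and Das [1] call this Θ-fairness. For continuous utilities they show that a *priority scheduler* is optimal: it serves the agent with the largest $b_mu_m$, for suitable factors $b_m$. Rules of this form also appear in [2], [3].

Real systems support finitely many rates, and this case is left unresolved in [1]. Ties then have positive probability, so the factors no longer determine the scheduler. If agent $m$ has $N_m$ utility values, the direct formulation has a decision for each of $\prod_mN_m$ joint states, although the input has size only $N:=\sum_mN_m$.

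Auction theory gives polynomial time algorithms. Border's theorem [4] describes the achievable winning probabilities of the agents' values, which are called reduced forms. Cai, Daskalakis and Weinberg [5] test a given reduced form in $O(N\log N)$ time, and they optimize and implement reduced forms by the ellipsoid method. Alaei et al. [6] give a linear program with about $N^2$ variables. For $M$ agents, a cutting plane method [7] applied to the priority factors takes about $MN+M^3$ operations, up to logarithms. We know of no earlier bound that is subquadratic in $N$ and polylogarithmic in $1/\epsilon$.

The question of this paper is whether a fair scheduler can be computed almost as fast as the marginal laws can be read.

### An answer

Let $\beta_m(\mathbf u)$ be the probability that scheduler $\beta$ serves agent $m$ when the utility vector is $\mathbf u$. Put $\bar u_m(\beta):=E[u_m\beta_m(\mathbf u)]$. For floors $\Theta=(\theta_1,\dots,\theta_M)$, the problem is

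$$\max_\beta\ \Upsilon(\beta):=\sum_m\bar u_m(\beta)\quad\text{subject to}\quad \bar u_m(\beta)\ge\theta_m\ \text{ for all } m. \tag{1}$$

Write $\Phi(\mathbf b):=E[\max_m b_mu_m]$. Throughout, $U\ge2$, $0<\epsilon<1/2$ and $L:=\log(NU/\epsilon)$. Our main result is the following (proof in Appendix A).

**Theorem 1.** *Let the agents be independent, with given finitely supported laws. Suppose that every utility value is $0$ or lies in $[1/U,U]$, and that $\Theta\in[0,U]^M$. In an expected $NL^{O(1)}$ real arithmetic operations one can find one of the following.*

*i) A vector $\mathbf b\ge\mathbf 1$ with $\Phi(\mathbf b)<\mathbf b\cdot\Theta$, which proves that (1) is infeasible.*

*ii) A vector $\mathbf b\ge\mathbf 1$ and a scheduler $\beta$ with*

$$\sum_m(\theta_m-\bar u_m(\beta))^+\le\epsilon,\qquad \Upsilon(\beta)\ge\Phi(\mathbf b)-(\mathbf b-\mathbf 1)\cdot\Theta-\epsilon .$$

*The second inequality proves that no scheduler meeting the floors has total utility above $\Upsilon(\beta)+\epsilon$. To run $\beta$, each agent uses only its own utility, private randomness and $O(\log^2N)$ operations per slot.*

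*If some scheduler exceeds every positive floor by a given margin $s\in(0,1]$, then $\beta$ can be made to meet the floors exactly and be optimal within $\epsilon$, with $L$ replaced by $\log(NU/(\epsilon s))$.* ◇

The proof has three steps. First, a Poisson representation turns the achievable winning probabilities into a single majorization constraint. This is a form of Border's theorem, close to those in [5], [10].

Second, we approximate the changes that this constraint permits at a given point. Within a factor of two, and up to a small additive error, they are the flows of a network of nearly linear size. Solving such local problems repeatedly gives high accuracy. Refinement through graph approximations was used for submodular minimization by Axiotis et al. [11], and the chain of auxiliary nodes resembles Ishikawa's construction [12].

Third, the local networks have gains, because probability is converted into utility at a different rate for each value. We remove the gains by working with logarithms of the priority factors. Treating logarithms of gains as costs goes back at least to [13], [14]. The lattice argument that controls the factors is in the spirit of [15].

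Section II gives the background, and Section III constructs the scheduler. Section IV contains examples, including a converse reduction. Section V gives extensions and comparisons. The proofs are in the Appendices.

## II. System and background

Utility vectors are independent and identically distributed across slots, so $\bar u_m(\beta)$ is the long run utility of agent $m$. Every scheduler satisfies

$$\mathbf b\cdot\bar{\mathbf u}(\beta)\le\Phi(\mathbf b)\quad\text{for all }\mathbf b\ge0, \tag{2}$$

with equality for a priority scheduler with factors $\mathbf b$. Hence, if $\beta$ meets the floors and $\mathbf b\ge\mathbf 1$, then

$$\mathbf b\cdot\Theta\le\Phi(\mathbf b)\quad\text{and}\quad\Upsilon(\beta)\le\Phi(\mathbf b)-(\mathbf b-\mathbf 1)\cdot\Theta .$$

These are the two certificates of Theorem 1. One computes $\Phi(\mathbf b)$ in $O(N\log N)$ operations by sorting the weighted values and maintaining the product of the distribution functions.

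### The flow subroutine

We use one external algorithm, due to Wice [9, Theorem 2.1]. Its input is a minimum cost flow problem with at most $n$ nodes and arcs, whose capacities, costs and demands are integers of magnitude at most $R$. In expected time $n\log^{O(1)}(nR)$, it finds an optimal flow and node prices certifying optimality, or it certifies infeasibility.

Outside this subroutine we count real arithmetic operations. These include comparisons, $\exp$, $\log$, and the rounding of numbers of size $2^{O(L)}$. The running scheduler may also draw uniform random numbers.

Call an algorithm *flow efficient* if it makes $O(L^3)$ calls to the subroutine, on networks with $O(NL)$ nodes and arcs and $O(L)$-bit data, and performs $NL^{O(1)}$ other operations deterministically. Its expected total cost is then $NL^{O(1)}$.

## III. Fairness via ordinary flows

We treat a general separable concave objective. The floors will be a special case.

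### Assumptions

**A.1** The utilities $u_m$ are independent, with given laws on $N_m$ values each.

**A.2** Every value is $0$ or lies in $[1/U,U]$.

**A.3** Each $\Gamma_m:\mathbb R\to\mathbb R$ is concave and can be evaluated in $O(1)$ operations. Its slopes lie in a given interval $[l,h]\subseteq[1/U,U]$.

Put $\Gamma_m^*(b):=\max_{0\le x\le U}(\Gamma_m(x)-bx)$.

**Theorem 2.** *Under A.1–3, a flow efficient algorithm finds $\mathbf b\in[l,h]^M$ and a timer scheduler $\beta$, as defined below, such that*

$$\sum_m\Gamma_m(\bar u_m(\beta))\ge\Phi(\mathbf b)+\sum_m\Gamma_m^*(b_m)-\epsilon. \tag{3}$$

*Consequently $\beta$ maximizes $\sum_m\Gamma_m(\bar u_m)$ within $\epsilon$, and $\mathbf b\cdot\bar{\mathbf u}(\beta)\ge\Phi(\mathbf b)-\epsilon$.* ◇

The last inequality says that $\beta$ follows the priority factors $\mathbf b$ up to an expected weighted loss of $\epsilon$.

### A. From agents to ports

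Fix a small $\zeta>0$. Independently for each agent, let $\tilde u_m$ equal $u_m$ with probability $1-\zeta$ and $0$ otherwise. Let $v_{m,1}<v_{m,2}<\cdots$ be the positive values of agent $m$, and put $v_{m,0}=0$.

For each $j\ge1$ create a *port* $e=(m,j)$, with owner $m(e)=m$, value $v_e=v_{m,j}$ and weight

$$w_e:=\log\frac{P(\tilde u_m\le v_{m,j})}{P(\tilde u_m\le v_{m,j-1})}\le\log\frac1\zeta .$$

Suppose that the ports *fire* independently, with probabilities $1-e^{-w_e}$. By telescoping, the largest firing value of agent $m$, taken as $0$ if none fires, has the law of $\tilde u_m$.

Let $\mathcal E$ be the set of ports. Write $w(S)=\sum_{e\in S}w_e$, and likewise $y(S)$, and put $W=w(\mathcal E)$. With $g(s)=1-e^{-s}$, define

$$B:=\{y:\ y(S)\le g(w(S))\text{ for all }S\subseteq\mathcal E,\quad y(\mathcal E)=g(W)\}, \tag{4}$$

$$x_m(y):=\sum_{e:\,m(e)=m}v_ey_e .$$

Here $y_e$ will be the probability that port $e$ wins.

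**Theorem 3.** *Given $y\in B$, one can partition $[0,W]$ into sets $A_e$ such that*

$$|A_e|=w_e,\qquad\int_{A_e}e^{-s}\,ds=y_e .$$

*The sets consist of $O(N)$ intervals in total and are found in $O(N\log^2N)$ operations.* ◇

The construction adapts the sliding window used for preemptive scheduling on uniform machines [16].

**The timer scheduler:** Agent $m$ observes $u_m$ and draws $\tilde u_m$. If $\tilde u_m=0$, its timer is infinite. If $\tilde u_m=v_{m,j}$, it considers a unit rate Poisson process on $\bigcup_{i\le j}A_{(m,i)}$, conditioned to have a point in $A_{(m,j)}$. Its timer is the first point of this process. The earliest timer wins, and agent 1 is served if all timers are infinite. Selection by timers is a standard wireless mechanism [17].

Averaged over $\tilde u_m$, the agent's process is an unconditioned Poisson process on all of its sets. By independence, the processes together form a unit rate Poisson process on $[0,W]$. Its first point lies in $A_e$ with probability $y_e$. The owner of $e$ is then served, and its utility is at least $v_e$. Thus

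$$\bar u_m(\beta)\ge x_m(y)\quad\text{for all }m. \tag{5}$$

For fast sampling, store the intervals of every dyadic range of an agent's ports in a sorted list with cumulative lengths. The ports below $j$ split into $O(\log N)$ such ranges. The first point in each range needs one exponential variable and one binary search. Port $j$ itself needs a truncated exponential variable. This gives $O(\log^2N)$ operations per agent and slot.

### B. Optimizing over the ports

It remains to choose $y$. The method works for more general functions $g$, and for many constraints of the form (4) at once.

A *block* is a set of ports with weights in $(0,U]$, together with a concave $U$-Lipschitz function $g$ on $[0,W]$ with $g(0)=0$. Its polytope $B$ is given by (4). We assume that $g$, a supergradient of $g$, and

$$g^*(t):=\max_{0\le s\le W}(g(s)-ts)$$

can be evaluated in $O(1)$ operations. This holds for $g(s)=1-e^{-s}$.

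Consider disjoint blocks whose ports have owners $m(e)$ and values $v_e\in[1/U,U]$. Let $N$ bound the number of ports and the number of agents, and let $\mathcal B$ be the product of the block polytopes. On $\mathcal B$ we have $|y_e|\le Uw_e$, and so $|x_m(y)|\le X:=NU^3$. Define

$$P(y):=\sum_m\Gamma_m(x_m(y)),$$

$$D(\mathbf b):=\max_{y\in\mathcal B}\mathbf b\cdot\mathbf x(y)+\sum_m\max_{|x|\le X}(\Gamma_m(x)-b_mx).$$

Then $P(y)\le D(\mathbf b)$ for all $y\in\mathcal B$ and all $\mathbf b$.

**Theorem 4.** *For such a system of blocks, under A.3, a flow efficient algorithm finds $y\in\mathcal B$ and $\mathbf b\in[l,h]^M$ with $P(y)\ge D(\mathbf b)-\epsilon$.* ◇

**The line network:** Fix a block and put

$$\sigma_y(t):=g^*(t)-\sum_e(y_e-tw_e)^+ .$$

The sum equals $\max_S(y(S)-tw(S))$, and $g(s)=\min_t(g^*(t)+ts)$. Therefore

$$y\in B\iff y(\mathcal E)=g(W)\ \text{ and }\ \sigma_y(t)\ge0\text{ for all }t\in\mathbb R. \tag{6}$$

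Given $y\in B$ and $0<\delta<1$, place port $e$ at the point $t_e:=y_e/w_e\in[-U,U]$. Build a network on the real line as follows.

- For each integer $j\ge0$ with $2^j\delta<2U$, port $e$ has an *outlet* at $t_e+2^j\delta$ and an *inlet* at $t_e-2^j\delta$. Each has capacity $2^{j-1}\delta w_e$.
- The nodes are these positions and the points $t_e$.
- Consecutive nodes $t<t'$ are joined by an upward arc of capacity $\min_{[t,t']}\sigma_y$ and a downward arc of capacity $2UW$.

A *line flow* enters through inlets, leaves through outlets, respects the capacities and is conserved at the nodes. Its *effect* is the vector $d$ in which $d_e$ is the outlet flow of $e$ minus the inlet flow of $e$.

**Theorem 5.** *i) The effect $d$ of every line flow satisfies $y+d\in B$.*

*ii) For every $y'\in B$, some line flow has an effect $d$ with $\|d-(y'-y)/2\|_1\le\delta W$.* ◇

The network has $O(\log(U/\delta))$ arcs per port, and its capacities are easy to compute. Between consecutive nodes, $\sigma_y(t)=g^*(t)+tw(S)-y(S)$ for a fixed set $S$. This convex function is minimized by clipping a supergradient of $g$ at $w(S)$ to the interval. One sort and one sweep therefore suffice.

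Each round of the algorithm builds the line networks at the current $y$, connects them to the agents, and moves along a nearly optimal flow. By Theorem 5, a round closes about half of the remaining gap.

## IV. Illustrative examples

### A. Two agents

Let $u_1$ equal $0,2,4$ with probabilities $1/4,1/4,1/2$. Let $u_2$ equal $0$ or $1$ with equal probabilities. Both laws have an atom at zero, so we may take $\zeta=0$. There are three ports, with values $4,2,1$, each of weight $\log2$.

The efficient scheduler gives agent 2 the utility $1/8$. Take $\Theta=(0,1/6)$. The following table gives an optimal $y$ and its timer sets.

| Owner | Value | $y_e$ | $A_e$ |
|---|---|---|---|
| 1 | 4 | $1/2$ | $[0,\log2)$ |
| 1 | 2 | $5/24$ | $[\log2,\log3)\cup[\log6,\log8]$ |
| 2 | 1 | $1/6$ | $[\log3,\log6)$ |

The utilities are $(29/12,1/6)$, with total $31/12$. The factors $\mathbf b=(1,2)$ certify optimality, because $\Phi(\mathbf b)-\theta_2=11/4-1/6=31/12$. The agents tie under $\mathbf b$ when $\mathbf u=(2,1)$. The interleaved sets split this tie in the required proportion.

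### B. Agents that encode a network

Many simultaneous ties can encode an arbitrary flow problem, even though the agents are independent. The construction is in Appendix B.

**Theorem 6.** *Consider a loopless network with $K$ arcs, whose capacities are positive integers and whose profits are integers, all of magnitude at most $R\ge2$. Let $C$ be an integer with $1\le C\le KR^2$. In $O(K)$ operations one can construct an instance of Theorem 1, with $N=O(K)$, $U=3$ and $1/\epsilon=(KR)^{O(1)}$, that has the following property. If some circulation has profit at least $C$, the floors can be met. Otherwise every scheduler has total shortfall greater than $\epsilon$.* ◇

Bisection on $C$ finds the optimal value of the circulation problem. Thus, up to logarithmic factors, Θ-fair scheduling is no harder than solving a minimum cost flow problem and no easier than finding its value.

## V. Extensions and comparisons

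**A common state.** Suppose that the agents are independent conditionally on a finite, commonly observed state $k$ of probability $\pi_k$. Use one block for each state, with $g(s)=\pi_k(1-e^{-s})$. In state $k$, run the timers obtained from that block's vector divided by $\pi_k$. Theorems 1 and 2 hold with the same proofs, where $N$ now counts the triples (state, agent, value).

**Weighted max-min fairness.** Assume A.1–2 and let $\theta_m\in[1/U,U]$. Apply Theorem 1 to the floors $\lambda\Theta$, with accuracy $\epsilon/(2U)$ and with $U^3$ in place of $U$. Bisection on $\lambda\in[0,U^2]$ maximizes $\min_m\bar u_m/\theta_m$ within $\epsilon$, using $O(L)$ runs.

**α-fairness.** The question that motivates [1] is how much each agent receives under a fair scheduler. The α-fair scheduler maximizes $\sum_m\Gamma^\alpha(\bar u_m)$, where $\Gamma^\alpha$ has derivative $x^{-\alpha}$.

**Corollary 1.** *Fix $\alpha>0$. Assume A.1–2 and $E[u_m]\ge1/U$ for all $m$. A flow efficient algorithm finds a timer scheduler that gives every agent its α-fair utility within $\epsilon$.*

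**Proof:** The optimal vector $\mathbf x^*$ is positive, because the derivative is infinite at zero. Comparison with the scheduler that always serves $m$ gives

$$(x_m^*)^{-\alpha}E[u_m]\le\sum_j(x_j^*)^{1-\alpha}.$$

Applying this to the smallest coordinate shows that every $x_m^*\ge a:=(MU^2)^{-\max(1,1/\alpha)}$.

Replace $\Gamma^\alpha$ outside $[a/2,U]$ by its tangent lines. The new function satisfies A.3 with a parameter $(MU)^{O(1)}$, and $\mathbf x^*$ remains optimal. By first order optimality and the curvature on $[a/2,U]$, an achievable $\mathbf x$ loses at least

$$\tfrac{\alpha}{2}U^{-\alpha-1}\min(|x_m-x_m^*|,\,a/2)^2$$

in the objective, for each $m$. Theorem 2 with accuracy $2^{-O(L)}$ therefore suffices. ◇

### Comparison with existing algorithms

The explicit form of (1) is a flow problem with gains. The algorithm of Jiang, Kapralov, Li and Sidford [8] solves such problems, with $n$ nodes and $k$ arcs, in about $k+n^{3/2}$ operations. Here that network has a node for every joint state, whereas our networks never list the joint states.

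When all $v_e=1$, sums of blocks are studied in decomposable submodular minimization. For a block of $k$ equally weighted ports, the exact graph representation in [18] has $O(k^2)$ arcs. Its sparse approximation has a size that depends polynomially on the inverse accuracy. The refinement method of [11] also pays a polynomial in the block size.

Our claim concerns the setting needed for scheduling, in which large weighted blocks and gains occur together. We claim no priority for the case of gains alone or of blocks alone.

Other scheduling regions also have the form (4). Examples are the dominant face of the Gaussian multiple access region [19] and, after a change of sign, the load weighted mean waiting times of a nonpreemptive multiclass M/G/1 queue [20]. Theorem 4 applies to them when its numerical bounds hold.

### Conclusions and future directions

For independent discrete agents with known laws, Θ-fair scheduling takes nearly linear time at high accuracy, and the resulting scheduler needs only local observations. The bounds count real arithmetic operations and depend logarithmically on $U/\epsilon$. We have not treated continuous laws or the convergence of the adaptive algorithms proposed in [1]. It would also be interesting to serve several distinct agents in one slot, since the winning probabilities are then no longer described by (4).

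## Appendix A

We prove Theorems 1–5 here. The two lemmas used for Theorem 4 are at the end.

**Proof of Theorem 1:** Put $H=2U/\epsilon$ and

$$\Gamma_m(x)=x-H(\theta_m-x)^+ .$$

The slopes lie in $[1,1+H]$, and $\Gamma_m^*(b)=(1-b)\theta_m$ on this interval. Enlarging $U$ to $1+H$ changes $L$ by a constant factor. Theorem 2 gives

$$\Upsilon(\beta)-H\sum_m(\theta_m-\bar u_m(\beta))^+\ge Q-\epsilon,\qquad Q:=\Phi(\mathbf b)-(\mathbf b-\mathbf 1)\cdot\Theta .$$

If $Q<0$, then $\Phi(\mathbf b)<\mathbf b\cdot\Theta$, which is (i). Otherwise $\Upsilon(\beta)\le U$ shows that the shortfall is at most $(U+\epsilon)/H\le\epsilon$, and (ii) follows.

For the last assertion, put $\tau=\epsilon/(2U)$. Raise each positive floor by $\tau s$ and use accuracy $\tau s$. The raised floors are met by mixing an optimal scheduler, with weight $1-\tau$, and the scheduler with margin $s$, with weight $\tau$. This mixture loses at most $\tau U=\epsilon/2$. The output therefore meets the original floors and loses at most $\epsilon/2+\tau s\le\epsilon$. ◇

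**Proof of Theorem 2:** Take $\zeta=\epsilon/(2U^2)$. Apply Theorem 4 to the block of Section III-A, with accuracy $\epsilon/2$ and parameter $\max(U,\log(1/\zeta))$. Turn its output $y$ into a timer scheduler by Theorem 3.

For the returned $\mathbf b$, order the ports by decreasing $b_{m(e)}v_e$. Let $y'_e$ be the probability that $e$ is the first firing port in this order. Some port of $S$ fires with probability $g(w(S))$, so $y'\in B$. Moreover,

$$\mathbf b\cdot\mathbf x(y')=E[\max_mb_m\tilde u_m]\ge(1-\zeta)\Phi(\mathbf b)\ge\Phi(\mathbf b)-\epsilon/2 .$$

Hence $D(\mathbf b)\ge\Phi(\mathbf b)+\sum_m\Gamma_m^*(b_m)-\epsilon/2$. Since the $\Gamma_m$ are increasing, (5) gives (3).

Every scheduler satisfies $\sum_m\Gamma_m(\bar u_m)\le\mathbf b\cdot\bar{\mathbf u}+\sum_m\Gamma_m^*(b_m)$. With (2) and (3), this gives both consequences. ◇

**Proof of Theorem 3:** Maintain the set $\mathcal E'$ of unassigned ports and a free set $F\subseteq[0,W]$ of length $w(\mathcal E')$. Let $g_F(s)$ be the integral of $e^{-t}$ over the first $s$ units of length of $F$. The invariant is

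$$y(S)\le g_F(w(S))\ \text{ for }S\subseteq\mathcal E',\quad\text{with equality for }S=\mathcal E'.$$

It holds initially by (4).

Choose any $e\in\mathcal E'$. The function $\psi(a)=g_F(a+w_e)-g_F(a)$ is continuous and decreasing on $[0,|F|-w_e]$. The invariant for $\{e\}$ and for $\mathcal E'\setminus\{e\}$ gives

$$\psi(0)\ge y_e\ge\psi(|F|-w_e).$$

Choose $a$ with $\psi(a)=y_e$. Let $A_e$ be the part of $F$ between cumulative lengths $a$ and $a+w_e$, and remove it from $F$.

The new function equals $g_F(s)$ for $s\le a$, and $g_F(s+w_e)-y_e$ for $s\ge a$. The new invariant for $S$ thus follows from the old invariant for $S$ or for $S\cup\{e\}$. Equality for the remaining set is preserved.

Each step creates at most two endpoints, so there are $O(N)$ intervals in total. Store the free intervals in a balanced tree with their lengths and integrals. Then $g_F$ is evaluated in $O(\log N)$ operations, and two binary searches find the intervals containing the ends of the window. There $\psi(a)$ has the form $c_1+c_2e^{-a}$, so one logarithm gives $a$. ◇

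**Proof of Theorem 5:** *Part (i).* Conservation gives $d(\mathcal E)=0$. Fix a point $t$ that is not a node. Let $o_e$ and $i_e$ be the flows through the outlets and inlets of $e$ that lie above $t$. We claim that

$$(y_e+d_e-tw_e)^+-(y_e-tw_e)^+\le o_e-i_e . \tag{7}$$

The outlets of $e$ within distance $a$ of $t_e$ have total capacity at most $aw_e$, and the same holds for the inlets.

- If $t>t_e$, then $i_e=0$ and $d_e\le o_e+(t-t_e)w_e$, which gives (7).
- If $t<t_e$, the left side of (7) is $\max(d_e,-(t_e-t)w_e)$. Here $d_e\le o_e-i_e$ and $i_e\le(t_e-t)w_e$, which again gives (7).

The sum $\sum_e(o_e-i_e)$ is the net upward flow across $t$, and it is at most $\sigma_y(t)$. Summing (7) gives $\sigma_{y+d}(t)\ge0$. Continuity and (6) show that $y+d\in B$.

*Part (ii).* Put $t'_e=y'_e/w_e$. If $t'_e>t_e$, spread a sink of density $w_e/2$ over $[t_e,t'_e]$. If $t'_e<t_e$, spread a source of the same density over $[t'_e,t_e]$. Sources and sinks have equal total mass. Routing them along the line gives a net upward flow across $t$ of

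$$\tfrac12\sum_ew_e\big[(t'_e-t)^+-(t_e-t)^+\big]=\tfrac12\big(\sigma_y(t)-\sigma_{y'}(t)\big)\le\sigma_y(t).$$

Now move the mass of each port towards $t_e$. Mass at a distance in $[2^j\delta,2^{j+1}\delta)$ moves to distance $2^j\delta$, and mass at a distance below $\delta$ moves to $t_e$. Sinks move down and sources move up, so no net upward flow increases.

The net flow is now constant between consecutive nodes, so it respects the upward capacities. The total source mass is at most $UW$, so it respects the downward capacities. The mass at distance $2^j\delta$ is at most $2^{j-1}\delta w_e$, so it fits the corresponding inlet or outlet.

The mass moved to the points $t_e$ totals at most $\delta W/2$. Decompose the flow into paths and delete those that begin or end in this mass. The result is a line flow, and its effect differs from $(y'-y)/2$ by at most $\delta W$ in $\ell_1$. ◇

**Networks with gains.** A *gain network* has arcs $a=(i,j)$ with capacities $c_a$ and gains $\gamma_a>0$. It also has initial balances $s_i$ and a box of positive prices $I=\prod_i[l_i,h_i]$. A flow $0\le f\le c$ has balances

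$$q_i(f)=s_i+\sum_{a\text{ into }i}\gamma_af_a-\sum_{a\text{ out of }i}f_a .$$

Define $V_I(f):=\min_{\mathbf b\in I}\mathbf b\cdot q(f)$ and

$$J(\mathbf b):=\max_{0\le f\le c}\mathbf b\cdot q(f)=s\cdot\mathbf b+\sum_{a=(i,j)}c_a(\gamma_ab_j-b_i)^+ .$$

Then $V_I(f)\le J(\mathbf b)$ for all $\mathbf b\in I$. Lemma 2 finds a pair for which the two sides almost agree.

**Proof of Theorem 4:** Start from $y_e=w_eg(W)/W$ in each block, which is feasible by concavity. Put $\delta=\epsilon/(32X)$. A round has four steps.

*Step 1: Build a gain network.* Its nodes are the agents, a root, and the nodes of all line networks at $y$. Their price intervals are $[l,h]$, $\{1\}$ and $[U^{-2},U^2]$ respectively. All initial balances are zero.

Line arcs have gain one. An outlet of $e$ becomes an arc to $m(e)$ with gain $v_e$. An inlet of capacity $c$ becomes an arc from $m(e)$ with capacity $v_ec$ and gain $1/v_e$.

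Write $x_m=x_m(y)$. Let $\hat\Gamma_m$ be the piecewise linear interpolant of $a\mapsto\Gamma_m(x_m+a)-\Gamma_m(x_m)$ on the grid consisting of $0$ and the points $\pm2^j\delta$, for $j\ge0$ with $2^j\delta\le2X$. Each piece, of length $k$ and slope $p$, gives one arc:

- A piece to the right of zero gives an arc from $m$ to the root, with capacity $k$ and gain $p$.
- A piece to the left of zero gives an arc from the root to $m$, with capacity $pk$ and gain $1/p$.

By concavity, these arcs contribute to $J(\mathbf b)$ exactly

$$\max_a\big(\hat\Gamma_m(a)-b_ma\big). \tag{8}$$

The network has $O(NL)$ arcs. Lemma 2 gives $f$ and $\mathbf b\in I$ with $V_I(f)\ge J(\mathbf b)-\epsilon/16$, using $O(L^2)$ flow calls.

*Step 2: Restore conservation on the lines.* Cancel opposite flows on the line arcs, so that the flow on each line is acyclic. In topological order, remove each deficit at a line node by reducing its outflow. Removing a deficit $a$ adds $U^2a$ to $V_I$ at that node. It costs at most $U^2a$ at the receiving nodes, whether these are line nodes or agents.

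Then, in reverse order, remove each surplus by reducing the inflow. Removing a surplus $a$ costs $U^{-2}a$, and it returns at least that much at the sending nodes. This creates no deficits. We obtain line flows in linear time without decreasing $V_I$. Let $d$ be their effect. By Theorem 5(i), $y+d\in\mathcal B$.

*Step 3: Bound the improvement.* Price each agent at a supergradient of $\Gamma_m$ at $x_m(y+d)$. These prices lie in $[l,h]$, and the line nodes have zero balance. Using (8) and the fact that the interpolant lies below the concave function, we get

$$V_I(f)\le P(y+d)-P(y).$$

*Step 4: Compare with the dual.* The function

$$\phi_m(a)=\Gamma_m(x_m+a)-\Gamma_m(x_m)-b_ma$$

is concave and $U$-Lipschitz, with $\phi_m(0)=0$. Let $a^*$ maximize it subject to $|x_m+a|\le X$. If $|a^*|\ge\delta$, some grid point lies between $a^*/2$ and $a^*$. Otherwise $\phi_m(a^*)\le U\delta$. In both cases (8) is at least $\phi_m(a^*)/2-U\delta$.

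Apply Theorem 5(ii) in each block to a maximizer $y'$ of $\mathbf b\cdot\mathbf x(y')$ over $\mathcal B$. The total weight of the ports is at most $NU$, and $b_{m(e)}v_e\le U^2$. Hence

$$J(\mathbf b)\ge\tfrac12\big(D(\mathbf b)-P(y)\big)-2X\delta ,$$

where $D$ uses only the agents' prices. Combining the steps gives

$$P(y+d)-P(y)\ge\tfrac12\big(D(\mathbf b)-P(y)\big)-\epsilon/8 . \tag{9}$$

If the left side is at most $3\epsilon/8$, return $y$ and $\mathbf b$. By (9) their gap is at most $\epsilon$. Otherwise replace $y$ by $y+d$ and repeat.

Since $D(\mathbf b)\ge\max P$, a round takes the error $\Delta=\max P-P(y)$ to at most $\Delta/2+\epsilon/8$. The initial error is $2^{O(L)}$. After $O(L)$ rounds the error is at most $3\epsilon/8$, and the algorithm stops. It makes $O(L^3)$ flow calls in all. ◇

In both lemmas, the gain network has at most $n$ nodes and arcs. Its capacities and initial balances have magnitude at most $R\ge2$, and its gains and price bounds lie in $[1/R,R]$. Put $\Lambda=\log(nR/\epsilon)$ and $\rho=1.1$. Each flow call has $O(n)$ arcs and $O(\Lambda)$-bit data, and is accompanied by $O(n)$ other operations.

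**Lemma 1.** *If $h_i\le\rho l_i$ for all $i$, then $O(\Lambda)$ flow calls give $f$ and $\mathbf b\in I$ with $J(\mathbf b)-V_I(f)\le\epsilon$.*

**Proof:** Change the unit at each node so that $l_i=1$. An arc with $\gamma_a\ge\rho$ can then be saturated, and an arc with $\gamma_a\le1/\rho$ can be left empty. Absorbing these arcs into the initial balances does not change $J$ on $I$. So assume that all gains lie in $[1/\rho,\rho]$.

Write $r_a=\gamma_ab_j-b_i$ for $a=(i,j)$. For any $0\le f\le c$ and any vector $q$, define

$$G(f,q,\mathbf b)=\sum_a\big[(c_a-f_a)r_a^++f_ar_a^-\big]+\sum_i\big[q_i^+(b_i-1)+q_i^-(h_i-b_i)\big].$$

All terms are nonnegative, and $G(f,q(f),\mathbf b)=J(\mathbf b)-V_I(f)$.

Put $z_i=\log b_i$ and $\eta_i=\log h_i$. Define $\tilde G(f,q,z)$ by replacing $r_a$, $b_i-1$ and $h_i-b_i$ with $\log\gamma_a+z_j-z_i$, $z_i$ and $\eta_i-z_i$. The signs are unchanged, and the mean value theorem gives

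$$\rho^{-2}\tilde G\le G\le\rho^2\tilde G . \tag{10}$$

Let $(f,\mathbf b^{\rm old})$ be the current pair and put $q=q(f)$. Let $\partial$ denote net inflow with all gains set to one. Solve

$$\max_{0\le f'\le c}\ \sum_a(f'_a-f_a)\log\gamma_a-\sum_i\eta_i(q'_i)^-,\qquad q':=q+\partial(f'-f).$$

This is an ordinary minimum cost flow problem in the variable $f'-f$. An extra node of potential zero absorbs surpluses for free and covers a deficit at $i$ at unit cost $\eta_i$. Give its arcs capacities larger than every possible $|q'_i|$. Complementary slackness then says that optimal potentials satisfy $0\le z_i\le\eta_i$ and $\tilde G(f',q',z)=0$.

To obtain integer data, round to multiples of $\omega=2^{-O(\Lambda)}$. Round the bounds on $f'-f$ towards zero, the $\eta_i$ downwards, and the other data to a nearest multiple. The returned $f'$ and $z$ still satisfy their true bounds. Each term of $\tilde G$ is at most $\omega(nR)^{O(1)}$. So we may ensure that

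$$\tilde G(f',q',z)\le\xi:=\epsilon/4 .$$

Since $q'-q=\partial(f'-f)$, the difference $\tilde G(f,q,\cdot)-\tilde G(f',q',\cdot)$ is constant. Thus $z$ minimizes $\tilde G(f,q,\cdot)$ over its box within $\xi$. Set $b_i=e^{z_i}$. By (10),

$$G_0:=G(f,q,\mathbf b)\le\rho^4G(f,q,\mathbf b^{\rm old})+\rho^2\xi,\qquad G_1:=G(f',q',\mathbf b)\le\rho^2\xi .$$

For $a=(i,j)$, update

$$f_a^{\rm new}=f_a+(f'_a-f_a)/b_i .$$

This respects the capacities, because $b_i\ge1$. Direct substitution gives

$$q_j(f^{\rm new})=\Big(1-\frac1{b_j}\Big)q_j+\frac{q'_j}{b_j}+\kappa_j,\qquad \kappa_j=\sum_{a=(i,j)}\frac{(f'_a-f_a)r_a}{b_ib_j}.$$

The term of arc $a$ in $G$ is nonnegative and affine in $f_a$, with slope $-r_a$. Hence

$$\sum_j|\kappa_j|\le\sum_a|(f'_a-f_a)r_a|\le G_0+G_1 .$$

Each node term is convex and $(\rho-1)$-Lipschitz in $q_j$. Also $1-1/b_i\le\rho-1$. Therefore

$$\begin{aligned}G(f^{\rm new},q(f^{\rm new}),\mathbf b)&\le(\rho-1)G_0+G_1+(\rho-1)(G_0+G_1)\\&\le\tfrac13G(f,q,\mathbf b^{\rm old})+2\xi .\end{aligned}$$

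The initial gap is $2^{O(\Lambda)}$. After $O(\Lambda)$ steps it is at most $4\xi=\epsilon$. ◇

**Lemma 2.** *For an arbitrary price box, $O(\Lambda^2)$ flow calls give $f$ and $\mathbf b\in I$ with $J(\mathbf b)-V_I(f)\le\epsilon$.*

**Proof:** Let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. The function $J$ is positively homogeneous. Each arc term is a convex function of $\gamma_ab_j-b_i$, so $J$ is also submodular:

$$J(\mathbf p\vee\mathbf p')+J(\mathbf p\wedge\mathbf p')\le J(\mathbf p)+J(\mathbf p').$$

Choose $T=O(\Lambda)$ with $h_i\le\rho^Tl_i$ for all $i$. Put $I_t=[\mathbf l\vee\rho^{-t}\mathbf h,\ \mathbf h]$, so that $I_0=\{\mathbf h\}$ and $I_T=I$. Start from $\mathbf b^0=\mathbf h$. By Lemma 1, find $\mathbf b^{t+1}$ that minimizes $J$ within $\xi$ on

$$I_{t+1}\cap[\mathbf b^t/\rho,\ \mathbf b^t]. \tag{11}$$

Let $\delta_t=J(\mathbf b^t)-\min_{I_t}J$. Take a minimizer $\mathbf p$ of $J$ on $I_{t+1}$, and put $\mathbf p'=\mathbf p\wedge\mathbf b^t$ and $\mathbf p''=\mathbf p'\vee(\mathbf b^t/\rho)$. Both $\mathbf p\vee\mathbf b^t$ and $(\rho\mathbf p')\wedge\mathbf b^t$ lie in $I_t$. Hence

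$$J(\mathbf p')\le J(\mathbf p)+J(\mathbf b^t)-J(\mathbf p\vee\mathbf b^t)\le J(\mathbf p)+\delta_t,$$

$$J(\mathbf p'')\le J(\mathbf p')+\rho^{-1}\big[J(\mathbf b^t)-J((\rho\mathbf p')\wedge\mathbf b^t)\big]\le J(\mathbf p')+\delta_t .$$

The point $\mathbf p''$ lies in (11). Thus $\delta_{t+1}\le2\delta_t+\xi$, and so $\delta_T+\xi\le2^T\xi$.

Put $\mathbf b=\mathbf b^T$ and apply Lemma 1 once more, with accuracy $\xi$, on $I'=I\cap[\mathbf b/\sqrt\rho,\sqrt\rho\,\mathbf b]$. Its flow satisfies

$$J(\mathbf b)-2^T\xi\le V_{I'}(f)\le\mathbf b\cdot q(f)\le J(\mathbf b).$$

For $\tau=\rho^{-T}/25$ we have $\mathbf b+\tau(I-\mathbf b)\subseteq I'$. By linearity in the prices, $\mathbf b\cdot q(f)-V_I(f)\le2^T\xi/\tau$. It follows that

$$J(\mathbf b)-V_I(f)\le50(2\rho)^T\xi .$$

A choice $\xi=2^{-O(\Lambda)}$ makes this at most $\epsilon$. Each of the $T+1$ uses of Lemma 1 takes $O(\Lambda)$ calls. ◇

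## Appendix B: The network example

**Proof of Theorem 6:** Discard isolated nodes and let $n$ nodes remain. Add a hub, node 0, with arcs to and from every node, each of capacity 1 and profit $-nR$. Every simple cycle through the hub has negative profit, so the maximum profit $C^*$ is unchanged. It is an integer. Now let $K$ count all the arcs, and rename $nR$ as $R$.

Let arc $k$ run from $i_k$ to $j_k$, with capacity $c_k$ and profit $\ell_k$. By duality there are potentials $z$ with $z_0=0$ and

$$C^*=\sum_kc_k(\ell_k+z_{j_k}-z_{i_k})^+ .$$

An optimal circulation leaves the hub arcs empty, so complementary slackness gives $|z_i|\le R$.

*The agents.* The nodes become agents. Put

$$\eta=\frac1{16KR^3},\qquad\tau=\frac1{32K^2R},\qquad p=\frac1{4K},\qquad v_k=2-\frac kK .$$

Arc $k$ gives agent $i_k$ a port of value $v_k$, which fires with probability $p$. It gives agent $j_k$ a port of value $v_k(1+\eta\ell_k)$, which fires with probability $p_k$. Define the $p_k$ successively by

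$$v_k\,p\,p_k\prod_{k'<k}(1-p)(1-p_{k'})=\tau c_k .$$

By induction the product is at least $1/2$ and $p_k\le p$. Ports fire independently, and an agent's utility is its largest firing value, or zero if none fires. The agents are therefore independent.

Both values of arc $k$ exceed both values of every later arc. This stays true after multiplying the values by any factors in $[1-\eta R,1+\eta R]$, because $12\eta R<1/K$.

*The floors.* For $0\le f\le c$, consider the following scheduler. It finds the first arc $k$ with a firing port, which it can identify from the utilities. If only one port of this arc fires, it serves that port's owner. If both fire, it serves $j_k$ with probability $f_k/c_k$ and $i_k$ otherwise.

Its utility vector is $\mathbf x^0+\tau q(f)$. Here $q(f)$ is the balance vector for the gains $1+\eta\ell_k$ and zero initial balances. The vector $\mathbf x^0$ corresponds to $f=0$ and is computed in $O(K)$ operations from the products above. Set

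$$\theta_0=x_0^0+\tau\eta(C-\tfrac12),\qquad\theta_i=x_i^0\quad(i\ne0).$$

*The case $C^*\ge C$.* An optimal circulation has balances that sum to $\eta C^*$, and their absolute values sum to at most $\eta KR^2\le1/16$. Move all of these balances to the hub along the hub arcs, whose gain is $1-\eta R$. The capacities suffice, and the loss is at most $2\eta R\cdot\eta KR^2=\eta/8$. The resulting scheduler meets all the floors.

*The case $C^*\le C-1$.* Take $\mathbf b=\mathbf 1+\eta z$. The largest weighted utility belongs to the first arc with a firing port. Hence

$$\begin{aligned}\Phi(\mathbf b)&=\mathbf b\cdot\mathbf x^0+\tau\sum_kc_k\big((1+\eta\ell_k)b_{j_k}-b_{i_k}\big)^+\\&\le\mathbf b\cdot\mathbf x^0+\tau\eta\,(C^*+\eta KR^3)\ \le\ \mathbf b\cdot\Theta-\tfrac7{16}\tau\eta .\end{aligned}$$

Since $0<b_i\le2$, inequality (2) shows that every scheduler has total shortfall greater than $\epsilon:=\tau\eta/8$. ◇
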